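# Randomized Captimes for Time-Optimal Utilitarian Algorithm Configuration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Utilitarian algorithm configuration selects, among $n$ configurations of a solver, one whose runtime has nearly maximal expected utility. Existing guarantees multiply a number of runs by a captime. Although each factor is necessary on its own, the least total time has remained undetermined. This paper determines it, up to constant factors in time and accuracy, by adapting the proxy delays and inverse probability weights that Wang and Simeone use for conformal risk control. The resulting method, random-captime configuration (RCC), draws the captime of each run from a designed distribution. For every utility function $u$, the minimax time at accuracy $\varepsilon$ and error probability $\delta$ is governed by $n\varepsilon^{-2}\ln(1/\delta)\sum_{a:u(a)>\varepsilon}u(a)^2$. For $u(a)=1/a$, this improves the dependence on the accuracy from $\varepsilon^{-3}$ to the optimal $\varepsilon^{-2}$. We also prove a lower bound for every fixed collection of runtime distributions. An adaptive variant of RCC matches it as $\delta\to0$, up to a constant factor and an arbitrarily small fixed relative change in the margins.

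## I. Introduction

### A. Context and Motivation

The speed of solvers for satisfiability, integer programming, and planning depends strongly on their parameters. Algorithm configuration chooses these parameters by running the solver on sample inputs [2]. Since a run may be very long, it is stopped at a *captime*, in which case its runtime is never observed.

Graham, Leyton-Brown, and Roughgarden argued axiomatically that configurations should be compared through the expectation of a bounded, decreasing utility of the runtime [6]. The fraction of inputs solved before a deadline is an objective of this form, and so, after rescaling, is the penalized average runtime. They also gave the first configuration procedures with guarantees for this objective [7].

The resource spent by such a procedure is solver time. This paper asks how much of it is needed, both in the worst case and for given runtime distributions.

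The starting point is an analogy with the work of Wang and Simeone on delayed feedback [1]. Their predictor waits for each feedback signal until a random proxy delay expires, reweights the signals that arrive, and designs the proxy distribution to balance the weights against the tracking load. Here a runtime plays the role of the feedback delay, and a captime that of the proxy delay. The tracking load becomes the expected cost of a run.

### B. Related Work

*1) Algorithm Configuration with Guarantees:* References [3]–[5] study mean runtime after capping a small quantile, which is a different objective. For expected utility, reference [7] introduced Utilitarian Procrastination, together with lower bounds that treat the number of runs and the captime separately. Later work added optimistic sampling and infinite parameter spaces [8], as well as practical refinements [9]. These procedures estimate the utility of a configuration from runs that share a common captime.

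*2) Randomized Truncation:* Proxy delays were introduced for online learning in [10]. Reference [1] optimized their distribution and obtained the square root of a monotonized hazard rate. Similar square-root rules arise in unbiased simulation [11], [12]. Augmented inverse probability weighting for censored data is due to Robins and Rotnitzky [13]. Dividing time equally among dyadic captimes goes back to [14].

*3) Sequential Testing:* Asymptotically optimal experiment selection is well understood in parametric models [17], [18], including models with several fidelities [19]. Our bounds are nonasymptotic and allow arbitrary runtime distributions. We use median elimination [15], change of measure [16], verification of a proposed answer [20], testing by betting [21], and the construction of tests from a closest pair of distributions [22].

To our knowledge, no earlier work gives matching bounds on the total time of utilitarian configuration.

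### C. Main Contributions

- **Random-captime configuration:** We introduce RCC and its adaptive variant, A-RCC. Both execute one run at a time and never resume a run.
- **Minimax time:** Theorem 1 characterizes the worst-case time for every utility function, with no logarithmic gap.
- **Distribution-dependent time:** Theorems 2 and 3 give lower and upper bounds in terms of the information gained per unit of time.
- **Captime distribution design:** Proposition 1 evaluates this quantity for small margins and gives the optimal captime distribution in closed form.
- **Scaling laws:** For $u(a)=a^{-\gamma}$, the exponent of $1/\varepsilon$ drops from $2+1/\gamma$ to $\max\{2,1/\gamma\}$.

### D. Organization

Sec. II states the problem, and Sec. III reviews the use of a single captime. Sec. IV describes the procedures, which are analyzed in Secs. V and VI. Sec. VII concludes, and the appendices contain the proofs.

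## II. Problem Formulation

### A. Setting

There are $n\ge2$ configurations. A run of configuration $j$ takes a time $D\sim P_j$ in $\{1,2,\dots,\infty\}$, independently of all other runs. The distributions $P_j$ are unknown and arbitrary.

**Assumption 1.** The known utility function $u$ is nonincreasing, with $u(1)=1$ and $\lim_{a\to\infty}u(a)=u(\infty)=0$.

For a distribution $P$, write $U(P)=\mathbb E_P[u(D)]$ and $G(a)=P(D\ge a)$. Let $U_j=U(P_j)$ and $U^\star=\max_jU_j$.

A run with finite captime $\kappa$ reveals $\min\{D,\kappa+1\}$, whose distribution is denoted by $P^\kappa$. Its expected cost is
$$c_P(\kappa)=\mathbb E_P[\min\{D,\kappa\}]=\sum_{a\le\kappa}G(a).$$

### B. Design Goal

A procedure selects runs and captimes adaptively until it returns a configuration $i$. It is *$(\varepsilon,\delta)$-correct* if, for all $P_1,\dots,P_n$, the probability of returning an $i$ with $U_i<U^\star-\varepsilon$ is at most $\delta$. Throughout, $\varepsilon\ge0$ and $0<\delta\le1/8$.

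The goal is to minimize $\mathrm{Time}$, the expected total time spent in runs. Other computation is not charged. Our lower bounds also apply to procedures that can pause and resume any number of runs for free.

## III. Background: Configuration with a Single Captime

The basic procedure of [7] fixes a captime $\kappa$ with $u(\kappa)<\varepsilon$ and averages $u(\min\{D,\kappa\})$ for each configuration. The bias is at most $u(\kappa)$, so Hoeffding's inequality gives
$$\mathrm{Time}=O\!\left(\frac{n\,\kappa\,\ln(n/\delta)}{(\varepsilon-u(\kappa))^2}\right).\tag{1}$$

The procedures in [7], [8] adapt both factors to each configuration. Their worst-case guarantees are still a product of about $\varepsilon^{-2}$ runs and a captime at which the utility is of order $\varepsilon$.

## IV. Random-Captime Configuration

### A. Captime Policy

Draw the captime $\kappa$ independently of $D$, with survival function $F(a)=\Pr[\kappa\ge a]$. Record $Y=u(D)/F(D)$ if the run finishes, and $Y=0$ otherwise. Then
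$$\mathbb E[Y]=\sum_{a:F(a)>0}P(a)u(a),\qquad \mathbb E[Y^2]=\sum_{a:F(a)>0}P(a)\frac{u(a)^2}{F(a)},\tag{2}$$
and the expected cost is $\sum_aF(a)G(a)$. RCC equalizes the ratios in (2) by choosing
$$F(a)=u(a)^2\,\mathbb 1\{u(a)>\varepsilon/2\}.\tag{3}$$

It then applies median elimination [15]. In round $r=1,2,\dots$, set
$$x_r=\frac{\varepsilon}{16}\left(\frac34\right)^{r-1},\qquad \delta_r=\delta2^{-r}.$$
Run each remaining configuration $\lceil4x_r^{-2}\ln(6/\delta_r)\rceil$ times. Keep the half, rounded up, with the largest averages of $Y$ in this round. Stop when one configuration remains.

### B. Weighted Tests

To adapt to the distributions, we also assign values to runs that time out. A *claim* with sign $s$ and threshold $y$ is the statement $U(P)\le y$ if $s=+1$, and $U(P)\ge y$ if $s=-1$. Upper claims with $y\ge1$ and lower claims with $y\le0$ are *trivial*.

A *scale* is a power of two $b\ge1$. A *test* of a claim at scale $b$ consists of a multiplier $\lambda\ge0$ and, for $h=0,\dots,\log_2b$, an intensity $w_h\ge0$ and a value $z_h\in[-\frac18,\frac18]$. Define
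$$W(d)=\sum_{h:2^h\ge d}w_h,\qquad R(d)=s\lambda\,(y-u(d))-\sum_{h:2^h<d}w_hz_h.$$
We require $R(d)\ge-W(d)/8$ for all $d$, including $d=\infty$.

A run with captime $2^h$ and runtime $d$ receives the payoff
$$g_h(d)=\begin{cases}z_h,&d>2^h,\\ \min\{\frac18,\;R(d)/W(d)\},&d\le2^h.\end{cases}\tag{4}$$
Terms of weight zero are omitted throughout. The ratio in (4) is an inverse probability weight, corrected for the values paid to timed-out runs. By construction, $|g_h|\le\frac18$ and
$$\sum_hw_hg_h(d)\le s\lambda\,(y-u(d))\quad\text{for all }d.\tag{5}$$

The *load* of the test is $\sum_hw_hc_P(2^h)$, and its *gains* are
$$\Gamma_q=\sum_hw_h\,\mathbb E_P\big[g_h(D)-q\,g_h(D)^2\big],\qquad q\ge0.$$
By (5), a false claim has $\Gamma_0\le0$.

To *execute* the test with parameter $\ell$, make a Poisson number of runs with mean $\ell W(1)$. Draw their captimes independently from $F(a)=W(a)/W(1)$. The outcome is the product of the factors $1+g_h(D)$ over the runs.

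### C. Adaptive Procedure

A-RCC works in epochs indexed by $k$. Let $\Lambda=C_0k^3$, where $C_0$ is a large universal integer fixed in Appendix D.

A *pilot* of configuration $j$ at scale $b$ does the following for each $h\le\log_2b$. It makes runs with captime $2^h$ until their total time reaches $\Lambda b$. Let $N_h$ be the number of these runs, $\hat c_h$ their mean cost, and $\hat P_h$ their empirical distribution.

With $\phi(x)=x-3x^2$, the pilot *accepts* every test at scale $b$ for which $\sum_hw_h\hat c_h\le b$ and
$$\hat\Gamma:=\sum_h\Big[W(2^h)\sum_{2^{h-1}<d\le2^h}\hat P_h(d)\,\phi(g_h(d))+w_h\hat P_h(D>2^h)\,\phi(z_h)\Big]\ge1.\tag{6}$$
The *index* $\bar U_j(b)$ is the infimum of $1$ and of the thresholds of all accepted tests of upper claims.

**Algorithm 1: A-RCC.** For each successive $k\ge10$ with $2^k\ge nk^5$, perform these steps with fresh runs.

1. *Exploration.* For each $m=0,\dots,k$, perform the following pass, reusing pilots already made in this epoch.
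   - Set $b_j=1$ for all $j$, and pilot every configuration at scale $1$.
   - While $\sum_jb_j\le2^k/k^5$ and some $b_j<2^m$, select the configuration of largest index $\bar U_j(b_j)$ among those with $b_j<2^m$. Double its $b_j$, and pilot it at the new scale.
2. *Planning.* Set $\ell=2\ln(20nk^2/\delta)$. A *plan* consists of a configuration $i$, a claim $U_i\ge y_i$, and claims $U_j\le y_j$ with $y_j\le y_i+\varepsilon$ for all $j\ne i$. Each nontrivial claim must have an accepted test, and the scales of these tests must sum to at most $2^k/\ell$. Choose any plan. If there is none, end the epoch.
3. *Verification.* Execute these tests with parameter $\ell$, abandoning the epoch if this takes more than $40\cdot2^k$ time. Return $i$ if every outcome is at least $k^2/\delta$.

## V. Theoretical Results under Worst-Case Runtimes

### A. Time Guarantee

Let $\mathsf M(\varepsilon,\delta)$ be the infimum, over $(\varepsilon,\delta)$-correct procedures, of the supremum of $\mathrm{Time}$ over $P_1,\dots,P_n$. Define
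$$\Psi(x)=\frac1{x^2}\sum_{a:\,u(a)>x}u(a)^2.$$

**Theorem 1 (Minimax time).** There are universal constants $c,C>0$ such that, under Assumption 1 and for $0<\varepsilon<1/4$,
$$c\,n\,\Psi(4\varepsilon)\ln\frac1\delta\;\le\;\mathsf M(\varepsilon,\delta)\;\le\;C\,n\,\Psi(\varepsilon/2)\ln\frac1\delta .$$
RCC attains the upper bound.

*Proof:* See Appendix B.

The captime in (1) is thus replaced by the sum of the squared utilities up to that captime.

### B. Scaling Law

Evaluating $\Psi$ gives the following result.

**Corollary 1.** Let $u(a)=a^{-\gamma}$ with $\gamma>0$. As $\varepsilon\to0$, with constants depending only on $\gamma$,
$$\frac{\mathsf M(\varepsilon,\delta)}{n\ln(1/\delta)}=\begin{cases}\Theta(\varepsilon^{-2}),&\gamma>1/2,\\ \Theta(\varepsilon^{-2}\ln(1/\varepsilon)),&\gamma=1/2,\\ \Theta(\varepsilon^{-1/\gamma}),&\gamma<1/2.\end{cases}$$
For a general utility, this ratio is $O(\varepsilon^{-2})$ if and only if $\sum_au(a)^2<\infty$.

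For the same power-law utilities, the bound (1) grows as $\varepsilon^{-2-1/\gamma}$.

## VI. Theoretical Results under Fixed Runtime Distributions

### A. Time Guarantee

The information per unit time that separates $P$ from an alternative $Q$ is
$$I(P,Q)=\sup_{\kappa}\frac{\mathrm{KL}(P^\kappa\|Q^\kappa)}{c_P(\kappa)}.$$
For a margin $\Delta\ge0$, define
$$T^{\pm}(P,\Delta)=\sup\big\{1/I(P,Q):\ \pm(U(Q)-U(P))>\Delta\big\},$$
with $\sup\emptyset=0$.

A *certificate* is a configuration $i$ together with margins $\Delta_1,\dots,\Delta_n\ge0$ such that
$$U_j+\Delta_j\le U_i-\Delta_i+\varepsilon\quad\text{for all }j\ne i.$$
For $0<\rho\le1$, its cost is
$$\mathsf C_\rho=T^-(P_i,\rho\Delta_i)+\sum_{j\ne i}T^+(P_j,\rho\Delta_j).$$
Let $T^\star_\rho$ be the infimum of $\mathsf C_\rho$ over all certificates.

**Theorem 2 (Lower bound).** For all $P_1,\dots,P_n$, every $(\varepsilon,\delta)$-correct procedure satisfies
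$$\mathrm{Time}\ge\frac1{10}\,T_1^\star\ln\frac1{4\delta}.$$

*Proof:* See Appendix A.

The upper bound also pays for finding the configuration $i$. For a certificate, let
$$\mathsf S_\rho=n+\mathsf C_\rho+\sum_{j\ne i}\min\big\{T^-(P_i,\rho\Delta_i),\;T^+(P_j,\rho(U_i-U_j))\big\},$$
where the second entry of the minimum is read as $\infty$ if $U_j\ge U_i$.

**Theorem 3 (Upper bound).** A-RCC is $(\varepsilon,\delta)$-correct. For every $\rho\in(0,1)$, it satisfies the following bounds, with constants depending only on $\rho$.

(a) For every certificate,
$$\mathrm{Time}=O\big(\mathsf C_\rho\ln(1/\delta)+\mathsf S_\rho\ln^5\mathsf S_\rho\big).$$

(b) If $\varepsilon>0$, then $\mathrm{Time}=O(\mathsf N\ln(1/\delta)+\mathsf N\ln^5\mathsf N)$, where
$$\mathsf N=n+\sum_j\Big[T^+\big(P_j,\rho\max\{U^\star-U_j,\tfrac\varepsilon2\}\big)+\mathbb 1\{U^\star-U_j<\tfrac\varepsilon2\}\,T^-\big(P_j,\tfrac{\rho\varepsilon}2\big)\Big].$$

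*Proof:* See Appendices C and D.

By part (a), $\limsup_{\delta\to0}\mathrm{Time}/\ln(1/\delta)=O(T_\rho^\star)$. This matches Theorem 2 up to a constant and the factor $\rho$ in the margins.

For $\varepsilon=0$, every certificate has $\Delta_j\le U_i-U_j$, and hence $\mathsf S_\rho\le n+2\mathsf C_\rho$. The match then extends to every $\delta$, up to logarithmic factors and the additive term $n$.

### B. Optimization of the Captime Distribution

Suppose that $u(a)>0$ exactly for $a\le m$, and that the hazards $\pi_a=P(D=a\mid D\ge a)$ lie in $(0,1)$ for $a\le m$. Define
$$V_a=\mathbb E_P[u(D)\mid D>a],\qquad\sigma_a^2=G(a)\,\pi_a(1-\pi_a)\,(u(a)-V_a)^2.$$
Take the least concave majorant of the points $\big(c_P(a),\sum_{a'\le a}\sigma_{a'}^2\big)$, for $a=0,\dots,m$. Let $\nu(a)>0$ be its left slope at $c_P(a)$.

**Proposition 1.** Let $H=\sum_{a\le m}G(a)\sqrt{\nu(a)}$. Then
$$\lim_{\Delta\downarrow0}\Delta^2\,T^\pm(P,\Delta)=2H^2=2\min_F\Big(\sum_{a\le m}F(a)G(a)\Big)\Big(\sum_{a\le m}\frac{\sigma_a^2}{F(a)}\Big),$$
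where $F$ ranges over positive nonincreasing functions. The minimum is attained by
$$F^\star(a)=\sqrt{\nu(a)/\nu(1)}.$$

*Proof:* See Appendix E.

This is the counterpart of [1, Proposition 2]. The probability that feedback arrives at age $a$ is replaced by the variance of the utility that is resolved at age $a$.

### C. Scaling Law

The quantities $T^\pm$ are at most of the order of the cost of a single captime. Specifically,
$$T^\pm(P,\Delta)\le\frac{2c_P(\kappa)}{\Delta^2}\quad\text{whenever}\quad u(\kappa+1)P(D>\kappa)\le\frac\Delta2.\tag{7}$$
To see this, note that $U(Q)$ lies between the $Q$-means of $u(D)\mathbb 1\{D\le\kappa\}$ and $u(\min\{D,\kappa+1\})$. Under $P$, both means are within $\Delta/2$ of $U(P)$. Every alternative therefore has total variation at least $\Delta/2$ at captime $\kappa$, and Pinsker's inequality gives (7).

They can be much smaller, even for the deadline utility $u(a)=\mathbb 1\{a\le m\}$. Let $P$ put mass $1/2$ on each of $1$ and $\infty$. Every alternative has either $|Q(1)-1/2|>\Delta/2$ or $Q(2\le D\le m)>\Delta/2$. Using captime $1$ in the first case and $m$ in the second gives
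$$T^\pm(P,\Delta)\le2\max\{\Delta^{-2},\,m/\Delta\},$$
whereas (7) is of order $m/\Delta^2$.

## VII. Conclusion

Random captimes with inverse probability weights attain the minimax time of utilitarian configuration for every utility function, up to constant factors in time and accuracy. When the captime distribution is learned from pilot runs, they also attain the distribution-dependent lower bound in the sense of Theorem 3.

The additive term in Theorem 3 is not claimed to be optimal. The constants in A-RCC are large, and no experiments are reported. The model also does not exploit correlations between configurations run on the same input, which is a natural next step.

## Appendix A: Proof of Theorem 2

### A. Change of Measure

**Lemma A-1.** Let $t_j<\infty$ be the expected time spent on configuration $j$ under $(P_j)_j$. Suppose that the procedure returns an element of some set with probability at least $1/2$ under $(P_j)_j$, and at most $\delta$ under $(Q_j)_j$. Then, with $0\cdot\infty=0$,
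$$\sum_jt_j\,I(P_j,Q_j)\ge\frac12\ln\frac1{4\delta}.$$

*Proof.* View the procedure as advancing one run by one time unit at each step, which covers pausing. Fix $j$ with $I(P_j,Q_j)<\infty$, and let $\pi_a,\pi'_a$ be the hazards of $P_j,Q_j$. Let $M_a$ be the expected number of runs of $j$ whose $a$th step is executed.

Given the past, such a step finishes its run with probability $\pi_a$. Hence $M_{a+1}\le(1-\pi_a)M_a$, so $\omega(a)=M_a/G(a)$ is nonincreasing. Here we set $\omega(a)=0$ if $G(a)=0$.

By the chain rule, configuration $j$ contributes $\sum_a\omega(a)G(a)\,\mathrm{kl}(\pi_a,\pi_a')$ to the divergence between the transcripts, where $\mathrm{kl}$ is the binary divergence. For every $\kappa$,
$$\sum_{a\le\kappa}G(a)\,\mathrm{kl}(\pi_a,\pi_a')=\mathrm{KL}(P_j^\kappa\|Q_j^\kappa)\le I(P_j,Q_j)\sum_{a\le\kappa}G(a).$$
The function $\omega$ is a nonnegative mixture of indicators of initial segments. The contribution is therefore at most $I(P_j,Q_j)\sum_aM_a=I(P_j,Q_j)\,t_j$. This bound is trivial when $I(P_j,Q_j)=\infty$.

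Data processing and $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$ complete the proof. ∎

### B. Constructing a Certificate

Assume $\tau=\sum_jt_j<\infty$, and put $\eta=\frac15\ln\frac1{4\delta}$. Define
$$r_j^\pm(t)=\sup\{\pm(U(Q)-U_j):\ t\,I(P_j,Q)\le\eta\}\ge0.$$
Then $T^\pm(P_j,r_j^\pm(t))\le t/\eta$.

*Case 1: some $i$ is returned with probability at least $1/2$.* Set $\Delta_i=r_i^-(t_i)$ and $\Delta_j=r_j^+(t_j)$ for $j\ne i$.

Suppose that the certificate inequality fails for some $j$. Then there are $Q_i,Q_j$ with $U(Q_j)>U(Q_i)+\varepsilon$, each contributing at most $\eta$ to the sum in Lemma A-1. Leave the other distributions unchanged. Returning $i$ is now an error, and $2\eta<\frac12\ln\frac1{4\delta}$ contradicts the lemma.

*Case 2: every configuration is returned with probability less than $1/2$.* Let $i$ maximize $U_i-r_i^-(\tau)$, and call the maximum $y$. Set $\Delta_i=r_i^-(\tau)$ and $\Delta_j=r_j^+(t_j)$ for $j\neq i$.

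Suppose that $U_j+\Delta_j>y+\varepsilon$ for some $j\ne i$. Choose $Q_j$ nearly attaining $r_j^+(t_j)$, and choose $Q_l$ nearly attaining $r_l^-(\tau)$ for every $l\ne j$. Then $j$ is the only correct answer. The sum in Lemma A-1 is at most $2\eta$, because $\sum_{l\ne j}t_l\le\tau$. Applying the lemma to the set of answers other than $j$ gives a contradiction.

In both cases we obtain a certificate with $\mathsf C_1\le2\tau/\eta$, which proves the theorem. ∎

## Appendix B: Proof of Theorem 1

### A. Upper Bound

By (2) and (3), the mean $\mu_j$ of $Y$ for configuration $j$ lies in $[U_j-\varepsilon/2,U_j]$. Moreover, $\mathbb E[Y^2]\le1$ and $0\le Y\le2/\varepsilon$. For $x\le\varepsilon$, Bernstein's inequality bounds the probability that an average of $N$ runs errs by more than $x$ by
$$2\exp\Big(-\frac{Nx^2}{2+4x/(3\varepsilon)}\Big)\le2e^{-Nx^2/4}.$$

Thus each average in round $r$ errs by more than $x_r$ with probability at most $\delta_r/3$. By Markov's inequality and a union bound, with probability at least $1-\delta_r$ the best remaining configuration is estimated accurately and fewer than half of the estimates are inaccurate.

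On this event, some accurately estimated configuration is kept, so the largest remaining $\mu_j$ falls by at most $2x_r$. Correctness follows from $\sum_r2x_r=\varepsilon/2$ and $\sum_r\delta_r=\delta$.

At most $n2^{2-r}$ configurations take part in round $r$. The number of runs is therefore
$$O\Big(n\varepsilon^{-2}\ln(1/\delta)\sum_rr(8/9)^r\Big)=O\big(n\varepsilon^{-2}\ln(1/\delta)\big).$$
Each run has expected cost at most $\sum_aF(a)=(\varepsilon/2)^2\Psi(\varepsilon/2)$.

### B. Lower Bound

Let $m=\max\{a:u(a)>4\varepsilon\}$ and $Z=\sum_{a\le m}u(a)^2=16\varepsilon^2\Psi(4\varepsilon)$. For $a\le m$, set
$$P(a)=\frac{u(a)^2}{4Z},\qquad Q(a)=P(a)+\frac{2\varepsilon\,u(a)}Z,$$
and place the remaining masses at $\infty$. Then $P(\infty)=3/4$. Since $\sum_{a\le m}u(a)\le Z/(4\varepsilon)$, we also have $Q(\infty)\ge1/4$. Finally, $U(Q)=U(P)+2\varepsilon$.

Bounding KL by the chi-square divergence, and using Cauchy–Schwarz for the timeout term, gives
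$$\mathrm{KL}(P^\kappa\|Q^\kappa)\le\frac{16\varepsilon^2\kappa}{Z}+4\Big(\frac{2\varepsilon}Z\sum_{a\le\min\{\kappa,m\}}u(a)\Big)^2\le\frac{32\varepsilon^2\kappa}Z.$$
Since $c_P(\kappa)\ge3\kappa/4$, it follows that $I(P,Q)\le8/(3\Psi(4\varepsilon))$.

Give every configuration the distribution $P$, and assume that $\mathrm{Time}$ is finite. At least $n-1$ configurations $j$ are returned with probability at most $1/2$. Replacing $P_j$ by $Q$ makes $j$ the only correct answer. Lemma A-1 then yields $t_j\ge\frac3{16}\Psi(4\varepsilon)\ln\frac1{4\delta}$.

Summing over these $j$ proves the bound, since $\ln\frac1{4\delta}\ge\frac13\ln\frac1\delta$. ∎

## Appendix C: Existence of Efficient Tests

Fix $\rho\in(0,1)$. Let $\rho_1=(1+\rho)/2$ and $A=2^{13}/(1-\rho)$.

**Lemma C-1.** Let $\Delta>0$, $U(P)+s\Delta\in[0,1]$, and $T=T^s(P,\rho\Delta)<\infty$. Then $AT\ge1$. At every scale $b\ge AT$, there is a test with sign $s$, threshold $y=U(P)+s\rho_1\Delta$, load at most $b/2$, and $\Gamma_4\ge2$.

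*Proof.* Put $\theta=T/(1-\rho)$, so that $b\ge2^{13}\theta$. Let $\mathcal Q$ be the set of distributions on $\mathcal D=\{1,\dots,b+1,\infty\}$ with $s(U(Q)-y)\ge0$. It is a polytope, and it contains the point mass at $1$ or at $\infty$. Define
$$L_\kappa(Q)=\sum_o\frac{(P^\kappa(o)-Q^\kappa(o))^2}{P^\kappa(o)+Q^\kappa(o)}\le2.$$
This $f$-divergence is convex and continuous in $Q$, and nondecreasing in $\kappa$.

*1) Reduction to dyadic captimes.* For $Q\in\mathcal Q$, let $Q'=(1-\rho_1)P+\rho_1Q$. Since $\rho_1^2>\rho$, we have $s(U(Q')-U(P))>\rho\Delta$. Thus $I(P,Q')\ge1/T$.

The chi-square bound and $\rho_1\ge1/2$ give $\mathrm{KL}(P^\kappa\|Q'^\kappa)\le L_\kappa(Q)/(1-\rho_1)$. Hence
$$\sup_\kappa\frac{L_\kappa(Q)}{c_P(\kappa)}\ge\frac1{2\theta}.$$
In particular, $\theta\ge1/4$ and $AT\ge1$.

Rounding a captime $\kappa\le b$ up to a power of two at most doubles its cost. For $\kappa>b$, put $\bar p=P(D>b)$ and $\bar q=Q(D>b)$. The outcomes above $b$ contribute at most
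$$\bar p+\bar q\le\frac{(\bar p-\bar q)^2}{\bar p+\bar q}+4\bar p$$
to $L_\kappa$. Thus $L_\kappa\le L_b+4c_P(b)/b$. Since $4/b\le1/(4\theta)$, every $Q\in\mathcal Q$ satisfies
$$\max_{h\le\log_2b}\frac{L_{2^h}(Q)}{c_P(2^h)}\ge\frac1{8\theta}.$$

*2) Choice of the intensities.* By the minimax theorem, there are intensities $w$ of load $b/2$ such that
$$\Phi(Q):=\sum_hw_hL_{2^h}(Q)\ge\frac b{16\theta}\ge512\quad\text{for all }Q\in\mathcal Q.$$

*3) Choice of the payoffs.* Let $Q_*$ minimize $\Phi$ over $\mathcal Q$, with value $\Phi_*$. On pairs $(h,o)$ with $w_h>0$, define
$$p=w_hP^{2^h}(o),\quad q_*=w_hQ_*^{2^h}(o),\quad v=p+q_*,\quad x=\frac{p-q_*}{v},\quad f=2x+x^2,$$
with $x=-1$ whenever $p=0$. Then $|x|\le1$, $\sum vx=0$, and $\sum vx^2=\Phi_*$.

The derivative of $(p-q)^2/(p+q)$ in $q$ at $q_*$ is $-f$. By first-order optimality, the vector $q$ associated with any $Q\in\mathcal Q$ satisfies
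$$\sum qf\le\sum q_*f=-\tfrac12\sum vx^2(1+x)\le0.\tag{C-1}$$
Under $P$, we have
$$\sum pf=\tfrac12\sum vx^2(3+x)\ge\Phi_*,\qquad\sum pf^2\le9\Phi_*.$$
The payoffs $\tilde g=f/72$ thus lie in $[-\frac18,\frac18]$ and satisfy
$$\sum p(\tilde g-4\tilde g^2)\ge\Phi_*/144\ge2.$$
For a finished run, $\tilde g_h(d)$ does not depend on $h$, and we write it as $\tilde g(d)$.

*4) Conversion to the form (4).* Let $\psi(d)=\sum_hw_h\tilde g_h(d)$. By (C-1), $\mathbb E_Q[\psi]\le0$ on $\mathcal Q$. Farkas' lemma gives $\lambda\ge0$ with
$$\psi(d)\le s\lambda(y-u(d))\quad\text{for all }d\in\mathcal D.$$
This extends to all $d>b$, because $\psi$ is constant there and $u(\infty)\le u(d)\le u(b+1)$.

Let $z_h$ be the timeout value of $\tilde g_h$, with $z_h=0$ if $w_h=0$. The last inequality reads $W(d)\tilde g(d)\le R(d)$. Hence $(\lambda,w,z)$ is a test, and its payoffs (4) are at least $\tilde g$. Since $x-4x^2$ is increasing on $[-\frac18,\frac18]$, we obtain $\Gamma_4\ge2$. ∎

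## Appendix D: Proof of Theorem 3

### A. Accuracy of the Pilots

For the analysis, draw the pilot data of epoch $k$ in advance, for all configurations and all scales $b\le2^k$.

**Lemma D-1.** With probability at least $19/20$, all these pilots have the following properties.

1. Every accepted test has load at most $2b$ and $\Gamma_2\ge1/2$. In particular, its claim is true, and $\bar U_j(b)\ge U_j$.
2. Every test at scale $b$ with load at most $b/2$ and $\Gamma_4\ge2$ is accepted.

*Proof.* Set $\beta=\ln(160\Lambda2^{6k})$ and $t_0=4^{-k}/16$. Choose $C_0$ so that, for all $k\ge10$,
$$\Lambda=C_0k^3\ge128(k+1)\,\beta\ln(1/t_0).$$

Apply Bernstein's inequality for every configuration, scale, $h$, sample size $N\le\Lambda b$, and interval $J\subseteq\{1,\dots,2^h+1\}$. Since $n\le2^k$, there are at most $4\Lambda2^{6k}$ cases. With probability at least $19/20$, every empirical frequency is within $\sqrt{2p\beta/N}+\beta/N$ of its probability $p$.

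As $N_h\le\Lambda b$, on this event we have, for all $t\in(0,1]$,
$$|\hat P_h(J)-P^{2^h}(J)|\le t\,P^{2^h}(J)+\frac{2\beta}{tN_h}.\tag{D-1}$$

*Loads.* Write $c_h=c_P(2^h)$. Sum (D-1), with $t=1/4$, over the events $\{D\ge a\}$ for $a\le2^h$. Since $N_h\hat c_h\ge\Lambda b$,
$$|\hat c_h-c_h|\le\frac{c_h}4+\frac{8\beta b}{N_h}\le\frac{c_h+\hat c_h}4.$$
True and empirical loads therefore agree within a factor of two.

*Gains.* Consider a test of empirical load at most $b$. Then $W(2^h)\le b$, and
$$w_h\le W(2^h)\le2b/c_h\le4N_h/\Lambda.\tag{D-2}$$

The sum (6) ranges over at most $2(k+1)$ cells, each a dyadic block or a timeout. Replacing the empirical distributions by $P$ turns it into $\Gamma_3$.

On each cell, the function $\varphi=\phi(g_h)$ is monotone in $d$, with $|\varphi|\le1$ and $\varphi^2\le2g_h^2$. The sets $\{\varphi>t\}$ and $\{\varphi<-t\}$ within the cell are thus intervals. Apply (D-1) to them at each level $t\in[t_0,1]$, and integrate. With expectations restricted to the cell, this gives
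$$|\hat{\mathbb E}_h[\varphi]-\mathbb E[\varphi]|\le2t_0+\frac12\mathbb E[\varphi^2]+\frac{4\beta\ln(1/t_0)}{N_h}.$$

Multiply by the weight of the cell, use (D-2), and sum:
$$|\hat\Gamma-\Gamma_3|\le\sum_hw_h\mathbb E[g_h^2]+2(k+1)\Big(2bt_0+\frac{16\beta\ln(1/t_0)}\Lambda\Big)\le\sum_hw_h\mathbb E[g_h^2]+\frac12.$$
Hence $\Gamma_4-\frac12\le\hat\Gamma\le\Gamma_2+\frac12$. Both properties follow, since a false claim has $\Gamma_2\le\Gamma_0\le0$. ∎

### B. Existence of a Plan

Assume the event of Lemma D-1, so that the tests of Lemma C-1 are accepted whenever their scale is piloted.

*Part (a).* Fix a certificate with $\mathsf C_\rho<\infty$, and let $y=U_i-\Delta_i$. If one of its claims $U_i\ge y$ or $U_j\le U_j+\Delta_j$ is nontrivial, the corresponding margin is positive. Otherwise, mixing in a vanishing mass at $\infty$ or at $1$ would make the cost infinite.

For each nontrivial claim, let $b_j^*$ be the least scale that is at least $A$ times the corresponding term of $\mathsf C_\rho$. By Lemma C-1, these scales sum to at most $2A\mathsf C_\rho$. Suppose that
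$$2^k\ge4A\,\mathsf S_\rho k^5\qquad\text{and}\qquad2^k\ge8A\,\mathsf C_\rho\ln(1/\delta).\tag{D-3}$$

*Upper claims.* If $y+\varepsilon\ge1$, use the trivial claims $U_j\le1$. Otherwise, consider the pass with $2^m=\max_{j\ne i}b_j^*$. Call $j\ne i$ *unresolved* until the pass has found an accepted upper test for it with threshold at most $y+\varepsilon$.

An unresolved $j$ has index at least $y+\varepsilon$. On the other hand, any $j\ne i$ with $b_j\ge b_j^*$ is resolved and has index strictly below $y+\varepsilon$.

While some configuration is unresolved, the pass therefore selects either $i$ or some $j$ with $b_j<b_j^*$. During this time, $\sum_jb_j\le4A\mathsf C_\rho\le2^k/k^5$, so the pass continues. Every $j\ne i$ is thus resolved at a scale at most $b_j^*$.

*Lower claim.* If $y\le0$, the claim is trivial. Otherwise, consider the pass with $2^m=b_i^*$. While $b_i<b_i^*$, any selected $j\ne i$ has $\bar U_j(b_j)\ge\bar U_i(b_i)\ge U_i$.

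If $U_j<U_i$, Lemma C-1 then forces $b_j<A\,T^+(P_j,\rho(U_i-U_j))$ before the doubling. In all cases, $b_j\le b_i^*$. Hence $\sum_jb_j\le2A\mathsf S_\rho$, and the pass continues until $b_i=b_i^*$. It then finds an accepted lower test with threshold at least $y$.

Finally, $\ell\le4k+2\ln(1/\delta)$, so (D-3) implies $2A\mathsf C_\rho\le2^k/\ell$. The tests just found form a plan.

*Part (b).* Assume (D-3) with $\mathsf N$ in place of both $\mathsf S_\rho$ and $\mathsf C_\rho$. Let $b_j^*$ be the least scale that is at least $A$ times the $j$th summand of $\mathsf N$. Then $\sum_jb_j^*\le2A\mathsf N$.

The pass with $m=k$ continues until it first selects some $i$ with $b_i=b_i^*$. At this point $i$ has the largest index, so $\bar U_i(b_i)\ge U^\star$. Lemma C-1 therefore excludes $U^\star-U_i\ge\varepsilon/2$.

Lemma C-1, or a trivial claim when $U_i\pm\varepsilon/2\notin[0,1]$, now gives $\bar U_i(b_i)<U_i+\varepsilon/2$ and a lower threshold $y_i>U_i-\varepsilon/2$. All indices are strictly below $y_i+\varepsilon$. This yields a plan of total scale at most $2A\mathsf N\le2^k/\ell$.

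### C. Overall Bound

Condition on the plan, and let $E$ be the outcome of one of its tests, executed without the time limit. The Poisson product formula and $g/(1+g)\ge g-2g^2$ give
$$\mathbb E[E]=e^{\ell\Gamma_0},\qquad\mathbb E[1/E]\le e^{-\ell\Gamma_2}.$$

*Correctness.* If the proposed $i$ has $U_i<U^\star-\varepsilon$, some claim of the plan is false. Its test has $\Gamma_0\le0$, so it passes with probability at most $\delta/k^2$. This holds whether or not the pilots are accurate. Summing over $k\ge10$ proves correctness.

*Time.* The scales piloted in one pass sum to at most $4\cdot2^k/k^5$. A pilot at scale $b$ takes at most $2(k+1)\Lambda b$ time. Epoch $k$ therefore takes $O(2^k)$ time.

Suppose that the event of Lemma D-1 holds and a plan exists. Each test fails with probability at most $(k^2/\delta)e^{-\ell/2}=1/(20n)$. The expected verification time is at most $2\cdot2^k$, so the limit is exceeded with probability at most $1/20$.

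Let $k_0\ge10$ be the first index satisfying (D-3); all later indices satisfy it too. Given the past, each epoch $k\ge k_0$ returns an answer with probability at least $17/20$. Hence
$$\mathrm{Time}\le\sum_kO(2^k)\,(3/20)^{\max\{k-k_0,0\}}=O(2^{k_0}).$$
Solving (D-3) for $2^{k_0}$ gives both parts of the theorem. ∎

## Appendix E: Proof of Proposition 1

Call a vector $\zeta\ge0$ *feasible* if $\sum_{a\le\kappa}\zeta_a\le c_P(\kappa)$ for all $\kappa\le m$. For feasible $\zeta$ and positive nonincreasing $F$, Cauchy–Schwarz and summation by parts give
$$\Big(\sum_a\sigma_a\sqrt{\zeta_a}\Big)^2\le\Big(\sum_aF(a)G(a)\Big)\Big(\sum_a\frac{\sigma_a^2}{F(a)}\Big).\tag{E-1}$$

On each maximal block where $\nu$ is constant, we have $\sum\sigma_a^2=\nu\sum G(a)$. On each initial segment of such a block, we have $\sum\sigma_a^2\le\nu\sum G(a)$. Thus $\zeta_a=\sigma_a^2/\nu(a)$ is feasible.

With this $\zeta$ and $F=F^\star$, both sides of (E-1) equal $H^2$. This proves the formula for the minimum, and it shows that the maximum of $\sum_a\sigma_a\sqrt{\zeta_a}$ over feasible $\zeta$ is $H$.

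Now write the hazards of $Q$ as $\pi_a+\xi_a$. Hazards beyond $m$ do not affect $U(Q)$, and making them equal to those of $P$ does not increase $I(P,Q)$. Only captimes $\kappa\le m$ then matter.

If $I(P,Q)\le\iota$ and $\iota\to0$, then $\xi=O(\sqrt\iota)$. Uniformly over $\xi$ of this order,
$$\mathrm{KL}(P^\kappa\|Q^\kappa)=(1+o(1))\sum_{a\le\kappa}\frac{G(a)\,\xi_a^2}{2\pi_a(1-\pi_a)},$$
$$U(Q)-U(P)=\sum_{a\le m}G(a)\,(u(a)-V_a)\,\xi_a+O(\iota).$$

Substitute $\zeta_a=G(a)\xi_a^2/(2\iota\pi_a(1-\pi_a))$. The largest change of utility in either direction, subject to $I(P,Q)\le\iota$, is then $(1+o(1))\sqrt{2\iota}\,H$. Inverting this relation gives $T^\pm(P,\Delta)=(1+o(1))\,2H^2/\Delta^2$. ∎

## References

[1] B. Wang and O. Simeone, "Capacity-constrained delayed feedback for online conformal risk control," arXiv:2611.17059, 2026.

[2] F. Hutter, H. H. Hoos, K. Leyton-Brown, and T. Stützle, "ParamILS: An automatic algorithm configuration framework," *J. Artif. Intell. Res.*, 2009.

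[3] R. Kleinberg, K. Leyton-Brown, and B. Lucier, "Efficiency through procrastination: Approximately optimal algorithm configuration with runtime guarantees," in *Proc. IJCAI*, 2017.

[4] G. Weisz, A. György, and C. Szepesvári, "CapsAndRuns: An improved method for approximately optimal algorithm configuration," in *Proc. ICML*, 2019.

[5] R. Kleinberg, K. Leyton-Brown, B. Lucier, and D. Graham, "Procrastinating with confidence: Near-optimal, anytime, adaptive algorithm configuration," in *Proc. NeurIPS*, 2019.

[6] D. Graham, K. Leyton-Brown, and T. Roughgarden, "Formalizing preferences over runtime distributions," in *Proc. ICML*, 2023.

[7] D. Graham, K. Leyton-Brown, and T. Roughgarden, "Utilitarian algorithm configuration," in *Proc. NeurIPS*, 2023.

[8] D. Graham and K. Leyton-Brown, "Utilitarian algorithm configuration for infinite parameter spaces," in *Proc. ICLR*, 2025.

[9] D. Graham and K. Leyton-Brown, "Practical, utilitarian algorithm configuration," preprint, 2025.

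[10] A. Ryabchenko, I. Attias, and D. M. Roy, "Capacity-constrained online learning with delays: Scheduling frameworks and regret trade-offs," in *Proc. COLT*, 2025.

[11] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, 2015.

[12] N. Kahalé, "Randomized dimension reduction for Monte Carlo simulations," *Manage. Sci.*, 2020.

[13] J. M. Robins and A. Rotnitzky, "Recovery of information and adjustment for dependent censoring using surrogate markers," in *AIDS Epidemiology*, Birkhäuser, 1992.

[14] M. Luby, A. Sinclair, and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Inf. Process. Lett.*, 1993.

[15] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, 2006.

[16] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *J. Mach. Learn. Res.*, 2016.

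[17] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, 1959.

[18] R. Degenne and W. M. Koolen, "Pure exploration with multiple correct answers," in *Proc. NeurIPS*, 2019.

[19] R. Poiani, R. Degenne, E. Kaufmann, A. M. Metelli, and M. Restelli, "Optimal multi-fidelity best-arm identification," in *Proc. NeurIPS*, 2024.

[20] Z. Karnin, "Verification based solution for structured MAB problems," in *Proc. NeurIPS*, 2016.

[21] I. Waudby-Smith and A. Ramdas, "Estimating means of bounded random variables by betting," *J. R. Stat. Soc. B*, 2024.

[22] A. Goldenshluger, A. Juditsky, and A. Nemirovski, "Hypothesis testing by convex optimization," *Electron. J. Stat.*, 2015.
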